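\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,times,fullpage,hyperref}

\newtheorem{lem}{Lemma}[section]
\newtheorem{thm}[lem]{Theorem}
\newtheorem{cor}[lem]{Corollary}
\newtheorem{prop}[lem]{Proposition}
\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\tr}{\mathbf{Tr}}
\DeclareMathOperator{\diag}{diag}
\newcommand{\E}{\mathbb{E}}
\newcommand{\calC}{\mathcal{C}}
\newcommand{\calB}{\mathcal{B}}
\newcommand{\regret}{{\sf Regret}_T}
\newcommand{\op}[1]{\|#1\|_{op}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\mypar}[1]{\smallskip\noindent\textbf{#1:}}
\renewcommand{\epsilon}{\varepsilon}
\renewcommand{\tilde}{\widetilde}

\title{A Short Proof and a Necessary Correction\\ of the Regret Bound for Noisy AdaGrad}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Kairouz, Ribero, Rush and Thakurta state a dimension independent regret bound for AdaGrad with noisy gradients, a noisy pre-conditioner and an estimated gradient subspace. We show that the theorem is false as printed, and we give a short proof of a corrected version. The proof compares each step with the step that would be taken without pre-conditioner noise. It never inverts a noisy matrix, needs no high-probability event, and applies at every noise level.

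For bounded rank we obtain exactly the claimed bound when the pre-conditioner noise is at most of order $T^{-1/4}$ times the smallest positive eigenvalue, and the subspace estimate, of accuracy $\gamma$, changes $O(1/\gamma)$ times. Examples in the plane show that the first condition is sharp up to a logarithm and that the second cannot be omitted. We also show that a scalar pre-conditioner attains the claimed bound with neither condition.
\end{abstract}

\section{Introduction}

Differentially private optimization adds noise in every coordinate, so its error generally grows with the dimension $p$. If the gradients span a small subspace that can be estimated from public data, most of this noise can be projected away. Kairouz, Ribero, Rush and Thakurta~\cite{KRRT} combine this idea with full-matrix AdaGrad, and perturb the gradient and the pre-conditioner independently. Their main theorem bounds the regret by the usual AdaGrad term, a gradient noise term and the subspace error.

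Our purpose is to prove that bound simply. It cannot be proved under exactly the printed hypotheses, because under them it is false. We prove it for the same algorithm with one explicit extra term, give conditions under which this term is absorbed, and show by counterexamples that such conditions are needed. Theorem numbers refer to the arXiv version of~\cite{KRRT}, which is the version we examined.

\subsection{Problem Definition}

Let $f=\frac1n\sum_{i=1}^n\ell_i$ be an empirical risk, where the loss $\ell_i$ of each record is convex and $L$-Lipschitz. Let $\calC\subset\mathbb{R}^p$ be compact and convex with diameter $C$, and let $\theta^*$ minimize $f$ over $\calC$. For iterates $\theta_1,\dots,\theta_T\in\calC$ put
\[
\regret=\frac1T\sum_{t=1}^T\bigl(f(\theta_t)-f(\theta^*)\bigr).
\]
By convexity, this bounds the excess risk of the average iterate.

Write $\nabla_t$ for the (sub)gradient at $\theta_t$ and $G_t=(\sum_{j\le t}\nabla_j\nabla_j^\top)^{1/2}$. Noisy-AdaGrad (Section~\ref{sec:alg}) has learning rate $\eta$, gradient noise level $\sigma_b(t)$, pre-conditioner noise level $\sigma_B(t)$ and subspace error $\gamma$. The target bound is
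\begin{equation}\label{eq:B}
\calB=\E\left[\left(\frac{C^2}{\eta T}+\frac{\eta}{T}\right)\tr(G_T)+\frac{\eta}{T}\sum_{t=1}^T\sigma_b^2(t)\tr(G_t^{-1})\right]+LC\gamma .
\end{equation}
Let $\lambda_t$ be the smallest positive eigenvalue of $G_t$. Theorem~3.1 of~\cite{KRRT} asserts, for $L,C=O(1)$, that $\E[\regret]=O(\calB)$ whenever $\sigma_B(t)\le2\lambda_t$.

\subsection{Our Contributions}

\mypar{A short proof of the corrected theorem} Our regret bound holds for every noise level and every oracle. It has the following consequence.

\begin{thm}[Informal version of Theorem~\ref{thm:main} and Corollary~\ref{cor:main}]
Suppose the gradients span a subspace of bounded dimension, $\sigma_B(t)=O(T^{-1/4}\lambda_t)$, and the subspace estimate changes $O(1/\gamma)$ times. Then Noisy-AdaGrad satisfies $\E[\regret]=O(\calB)$.
\end{thm}

The last condition is easy to enforce: keep the old estimate until the rank increases.

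\mypar{The correction is necessary} The bound $O(\calB)$ already fails for some schedule with $\sigma_B(t)\le T^{-1/4}\log(T)\lambda_t$, with an exact oracle and no gradient noise (Proposition~\ref{prop:noise}). It also fails with no noise at all if the estimate may change in every round (Proposition~\ref{prop:oracle}).

\mypar{The original bound with no added hypothesis} If the noisy pre-conditioner is replaced by a scalar computed from the noisy gradients, then $\E[\regret]\le2\calB$ for every oracle (Theorem~\ref{thm:scalar}). This is a different algorithm, but it serves the privacy application of~\cite{KRRT}.

\subsection{Techniques}

The argument in~\cite{KRRT} measures progress in the seminorm of the noisy pre-conditioner $H_t$. It returns to $G_t$ through subspace decompositions, a high-probability event, the Woodbury identity and the Davis--Kahan theorem. Its Appendix~B.2 bounds the norm of $H_t-H_{t-1}$ by the trace, after which the noise averages to zero. That step needs $H_t\succeq H_{t-1}$, which fails under fresh noise or a moving subspace.

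We measure progress with the noiseless pre-conditioner instead. The noise matrix $N$ then enters the optimality condition of a step $d$ only through the vector $Nd$. If $d$ were independent of $N$, this would contribute nothing in expectation. Since $d$ is within $O(\op N)$ of the noiseless step, the error has order $\op N^2$. Completing a square turns it into $\op N^4$, which explains the exponent $1/4$.

\subsection{Other Related Work}

AdaGrad is due to~\cite{DHS,MS}. Apart from the treatment of $N$ and of the oracle, our proof follows its standard analysis, as presented by Gupta, Koren and Singer~\cite{GKS}. Comparing two proximal steps by adding their optimality conditions is also standard; see for instance~\cite{Nem}. We know of no proof of the bound~\eqref{eq:B} for this algorithm other than the argument in~\cite{KRRT}, and of no earlier correction.

Reddi, Kale and Kumar~\cite{RKK} showed that non-monotone pre-conditioners invalidate the original analysis of Adam. The gap here is of the same kind. Ganesh, McMahan and Thakurta~\cite{GMT} point out that independently noised second moments can become negative and harm training. In our first example the pre-conditioner stays positive with overwhelming probability, and the damage comes from a small bias.

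Section~\ref{sec:private} combines known ideas: projected private gradients~\cite{ZWB}, private adaptive step sizes~\cite{Asi}, and the observation, made for example by Cutkosky~\cite{Cut}, that a scalar step size matches the usual full-matrix bound.

\subsection{Notation}

We write $\|\cdot\|$ for the Euclidean norm, $\op\cdot$ for the operator norm, and $\|x\|_A^2=x^\top Ax$ for $A\succeq0$. Inverses are Moore--Penrose pseudoinverses. The rank of $G_t$ is $k_t$, and $P_t=V_tV_t^\top$ is the orthogonal projector onto its range. We set $G_0=P_0=\Pi_0=0$. Terms that divide by $\lambda_t$ or $\tr(G_t)$ are read as zero when $G_t=0$.

\section{Background}

\paragraph{AdaGrad.} The matrix square root is operator monotone, so $G_t\succeq G_{t-1}$. We use the familiar inequality~\cite{DHS}
\begin{equation}\label{eq:ada}
\sum_{t=1}^T\|\nabla_t\|_{G_t^{-1}}^2\le2\tr(G_T).
\end{equation}
To verify it, substitute $G_{t-1}^2=G_t^2-\nabla_t\nabla_t^\top$ to get
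\[
0\le\tr\bigl((G_t-G_{t-1})G_t^{-1}(G_t-G_{t-1})\bigr)=2\tr(G_t)-2\tr(G_{t-1})-\|\nabla_t\|^2_{G_t^{-1}},
\]
and sum over $t$.

\paragraph{Gaussian matrices.} A GOE matrix $M$ is symmetric, with independent $\mathcal N(0,1)$ entries above the diagonal and $\mathcal N(0,2)$ entries on it. If $U$ has $k$ orthonormal columns, then $U^\top MU$ is a $k\times k$ GOE matrix. Its norm is $O(\sqrt k+r)$ with probability at least $1-4e^{-r^2}$ for every $r>0$ \cite[Corollary~4.4.8]{Ver}. Hence
\begin{equation}\label{eq:goe}
\E\op{U^\top MU}^4=O(k^2).
\end{equation}
For bounded $k$, this says only that Gaussians have a fourth moment.

\paragraph{Differential Privacy.} One fact is needed, and only in Corollary~\ref{cor:private}. Answering $T$ adaptive queries of $\ell_2$-sensitivity $\Delta$ with $\mathcal N(0,\sigma^2I)$ noise is $(\rho+2\sqrt{\rho\log(1/\delta)},\delta)$-differentially private, where $\rho=T\Delta^2/(2\sigma^2)$~\cite{BS}.

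\section{Analysis of Noisy-AdaGrad}

\subsection{Algorithm Description}\label{sec:alg}

Algorithm~1 of~\cite{KRRT} starts from $\theta_1\in\calC$ and does the following in round $t$.
\begin{enumerate}
\item Compute $\nabla_t$ and $G_t$. Obtain from the oracle an orthogonal projector $\Pi_t=\tilde V_t\tilde V_t^\top$ with $\op{\Pi_t-P_t}\le\gamma$.
\item Draw fresh, independent $b_t\sim\mathcal N(0,\sigma_b^2(t)I_p)$ and $M_t\sim\mathrm{GOE}$. Set $H_t=\Pi_t(G_t+\sigma_B(t)M_t)\Pi_t$.
\item Set $y_{t+1}=\theta_t-\eta H_t^{-1}(\nabla_t+b_t)$, and choose any $\theta_{t+1}\in\argmin_{\theta\in\calC}\,(\theta-y_{t+1})^\top H_t(\theta-y_{t+1})$.
\end{enumerate}
The projector and the noise levels may depend on everything that precedes the draws in step~2.

We have made two conventions explicit. First, \cite{KRRT} writes the projector on one side only but uses $H_t$ to define a seminorm, so we apply it on both sides. Second, Gaussian noise can make $H_t$ indefinite. Step~3 still makes sense then, and it is the seminorm projection whenever $H_t\succeq0$. Proposition~\ref{prop:noise} depends on neither convention.

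\subsection{Regret Analysis}

The correction is governed by the quantity
\[
\kappa=\sum_{t=1}^Tk_t\left(\frac{\sigma_B(t)}{\lambda_t}\right)^4+\sum_{t=1}^T\op{(\Pi_t-\Pi_{t-1})P_{t-1}} .
\]

\begin{thm}[Appendix~\ref{app:main}]\label{thm:main}
For every $\eta>0$, all noise levels and every oracle, Noisy-AdaGrad satisfies
\[
\E[\regret]=O\left(\calB+\frac{C^2}{\eta T}\,\E[\kappa\tr(G_T)]\right),
\]
with an absolute implied constant. In particular, $\E[\regret]=O(\calB)$ if $\kappa=O(1)$.
\end{thm}

\begin{cor}[Appendix~\ref{app:cor}]\label{cor:main}
If $\sigma_B(t)\le2(k_tT)^{-1/4}\lambda_t$ whenever $G_t\neq0$, and $\Pi_t$ changes at most $m$ times, then
\[
\E[\regret]=O\bigl((1+\gamma m)\calB\bigr).
\]
For $\gamma<1$, any oracle can be converted into one with the same accuracy and $m\le k_T$, by repeating the previous answer unless the new answer has larger rank.
\end{cor}

\mypar{Comparison with the printed statement} Neither sum in $\kappa$ can be deleted. Both examples below satisfy all the hypotheses of \cite[Theorem~3.1]{KRRT}, with $p=2$, $\eta=1$, $L\le2$ and $C=2\sqrt2$.

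\begin{prop}[Appendix~\ref{app:noise}]\label{prop:noise}
Fix $K>0$. For all large $T$ there is an instance with $\gamma=0$, $\sigma_b\equiv0$ and a deterministic schedule $\sigma_B(t)\le T^{-1/4}\log(T)\lambda_t$ on which
\[
T\,\E[\regret]\ge K/4-o(1)\qquad\text{and}\qquad T\calB=27+o(1).
\]
\end{prop}

\begin{prop}[Appendix~\ref{app:oracle}]\label{prop:oracle}
Fix $\gamma\in(0,1/2]$. There are a noiseless instance, an oracle and a choice of minimizers in step~3 for which $\regret\to2$ and $\calB\to2\sqrt2\,\gamma$ as $T\to\infty$.
\end{prop}

\subsection{Proof sketch}

Split $H_t$ into its mean $A_t=\Pi_tG_t\Pi_t$ and its noise. Lemma~\ref{lem:step} gives the usual one-step inequality in the seminorm of $A_t$, plus a fourth moment of the noise. That moment produces the first sum in $\kappa$. The distance terms telescope up to the movement of $\Pi_t$, which produces the second. A change of basis converts $A_t^{-1}$ to $G_t^{-1}$, and~\eqref{eq:ada} finishes the proof.

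\section{Private Gradient Descent for ERM}\label{sec:private}

The privacy calibration in~\cite{KRRT} takes $\sigma_B(t)$ of order $L\sqrt{Tt\log(1/\delta)}/(\epsilon n)$. This is in general too large for Corollary~\ref{cor:main}, so we do not recover their private risk bound for Noisy-AdaGrad itself. A simpler update attains it. Put $g_t=\Pi_t(\nabla_t+b_t)$ and $r_t=(\sum_{j\le t}\|g_j\|^2)^{1/2}$, and let
\begin{equation}\label{eq:scalar}
\theta_{t+1}=\argmin_{\theta\in\calC}\|\theta-(\theta_t-Cg_t/r_t)\|,
\end{equation}
with no move if $r_t=0$.

\begin{thm}[Appendix~\ref{app:scalar}]\label{thm:scalar}
For every oracle, the update~\eqref{eq:scalar} satisfies $\E[\regret]\le2\calB$ for all $\eta>0$ simultaneously, where $\calB$ is evaluated along its own iterates.
\end{thm}

\begin{cor}[Appendix~\ref{app:scalar}]\label{cor:private}
Let $L,C=O(1)$ and $\epsilon\le\log(1/\delta)$. Suppose the oracle uses only public data and the iterates, returns projectors of rank at most $k$, and has $\gamma=O(1/(\epsilon n))$. Suppose also that $\|\nabla_t\|=O(t^{-\alpha})$ along the run, with $0\le\alpha<1/2$ fixed. Take
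\[
T=\lceil(\epsilon n)^{2/(1+2\alpha)}\rceil,\qquad\sigma_b=\frac{6L\sqrt{T\log(1/\delta)}}{\epsilon n}.
\]
Then the average iterate of~\eqref{eq:scalar} is $(\epsilon,\delta)$-differentially private, and its expected excess risk is $O\bigl((1+\sqrt{k\log(1/\delta)})/(\epsilon n)\bigr)$.
\end{cor}

\section{Discussion}

Centered noise in a pre-conditioner biases the step at second order. The bound~\eqref{eq:B} tolerates this bias up to relative noise $T^{-1/4}$, and in general no further than a logarithm beyond that. We have not determined the best dependence on the rank. Also, Proposition~\ref{prop:oracle} uses the freedom in step~3 to choose among minimizers. We do not settle whether a particular tie-breaking rule would remove the second sum in $\kappa$.

\appendix

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

\subsection{Preliminaries}

\begin{lem}\label{lem:step}
Fix $\theta,\theta^*\in\calC$, an orthogonal projector $\Pi$, a vector $g=\Pi g$, and a matrix $A=\Pi A\Pi\succeq\mu\Pi$ with $\mu>0$. Let $N=\Pi N\Pi$ be a random symmetric matrix with mean zero. Let $d$ minimize $\eta\ip gd+\frac12d^\top(A+N)d$ over $\calC-\theta$. Then, with $x=\theta-\theta^*$,
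\[
\eta\ip gx\le\tfrac12\E\bigl[\|x\|_A^2-\|x+d\|_A^2\bigr]+\eta^2\|g\|_{A^{-1}}^2+4C^2\mu^{-3}\,\E\op N^4 .
\]
\end{lem}

\begin{proof}
The feasible set is convex. So, whether or not $A+N\succeq0$, first-order optimality gives
\begin{equation}\label{eq:vi}
\ip{\eta g+Ad+Nd}{d-e}\le0\qquad\text{for all }e\in\calC-\theta .
\end{equation}
Fix a minimizer $\bar d$ of the problem with $N=0$. Adding~\eqref{eq:vi} at $e=\bar d$ to the corresponding condition for $\bar d$ at $e=d$ gives $\|d-\bar d\|_A^2\le\ip{Nd}{\bar d-d}$. Hence $\mu\|\Pi(d-\bar d)\|\le\op N\|\Pi d\|$, and so
\begin{equation}\label{eq:stable}
\|N(d-\bar d)\|\le\mu^{-3/2}\op N^2\|d\|_A .
\end{equation}
Now take $e=-x$ in~\eqref{eq:vi} and substitute the identities
\begin{align*}
\ip{Ad}{x+d}&=\tfrac12\bigl(\|x+d\|_A^2-\|x\|_A^2+\|d\|_A^2\bigr),\\
\ip{Nd}{x+d}&=\ip{N\bar d}{x+\bar d}+\ip{N(d-\bar d)}{x+d+\bar d}.
\end{align*}
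Using~\eqref{eq:stable}, $\|x+d+\bar d\|\le2C$ and $|\ip gd|\le\|g\|_{A^{-1}}\|d\|_A$, we obtain
\begin{align*}
\eta\ip gx\le{}&\tfrac12\bigl(\|x\|_A^2-\|x+d\|_A^2\bigr)-\ip{N\bar d}{x+\bar d}\\
&+\bigl(\eta\|g\|_{A^{-1}}+2C\mu^{-3/2}\op N^2\bigr)\|d\|_A-\tfrac12\|d\|_A^2 .
\end{align*}
The term $\ip{N\bar d}{x+\bar d}$ has mean zero because $\bar d$ is deterministic. Apply $(a+b)r-r^2/2\le a^2+b^2$ to the second line and take expectations.
\end{proof}

We may assume $\gamma\le1/2$, since otherwise $\regret\le LC\le2LC\gamma$. Put
\[
x_t=\theta_t-\theta^*,\qquad g_t=\Pi_t(\nabla_t+b_t),\qquad A_t=\Pi_tG_t\Pi_t,\qquad N_t=\sigma_B(t)\Pi_tM_t\Pi_t .
\]
We have $\|\nabla_t-\Pi_t\nabla_t\|=\|(P_t-\Pi_t)\nabla_t\|\le L\gamma$, and $b_t$ is centered given the past. Convexity therefore gives
\begin{equation}\label{eq:linear}
\E[\regret]\le\frac1T\,\E\sum_t\ip{g_t}{x_t}+LC\gamma .
\end{equation}

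Next we compare $A_t$ with $G_t$. Each of $P_t,\Pi_t$ shrinks vectors in the range of the other by a factor of at most $2$. So their ranks agree, and $R=V_t^\top\tilde V_t$ is invertible with $\op{R^{-1}}\le2$. Writing $G_t=V_t\Lambda V_t^\top$, we have $A_t^{-1}=\tilde V_tR^{-1}\Lambda^{-1}R^{-\top}\tilde V_t^\top$ and $\tilde V_t^\top\nabla_t=R^\top V_t^\top\nabla_t$. It follows that
\begin{equation}\label{eq:basis}
A_t\succeq\tfrac14\lambda_t\Pi_t,\qquad\tr(A_t^{-1})\le4\tr(G_t^{-1}),\qquad\|\nabla_t\|_{A_t^{-1}}=\|\nabla_t\|_{G_t^{-1}} .
\end{equation}

Almost surely $H_t=A_t+N_t$ is invertible on the range of $\Pi_t$, since its determinant there is a nonzero polynomial in $M_t$. Expanding the quadratic form in step~3 then shows that $d=\theta_{t+1}-\theta_t$ minimizes $\eta\ip{g_t}d+\frac12d^\top H_td$ over $\calC-\theta_t$. Apply Lemma~\ref{lem:step} with $\mu=\lambda_t/4$, conditionally on the past and on $b_t$. Rounds with $G_t=0$ contribute nothing, and we get
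\begin{equation}\label{eq:three}
\E\sum_t\ip{g_t}{x_t}\le\E\sum_t\left[\frac{\|x_t\|_{A_t}^2-\|x_{t+1}\|_{A_t}^2}{2\eta}+\eta\|g_t\|_{A_t^{-1}}^2+\frac{256\,C^2}{\eta}\cdot\frac{\op{N_t}^4}{\lambda_t^3}\right].
\end{equation}

\subsection{The three terms}

\mypar{First term} With $D_t=\Pi_t-\Pi_{t-1}$,
\[
A_t-A_{t-1}=\Pi_t(G_t-G_{t-1})\Pi_t+D_tG_{t-1}\Pi_t+\Pi_{t-1}G_{t-1}D_t .
\]
The first summand has norm at most $\tr(G_t-G_{t-1})$. Each of the others has norm at most $\op{D_tP_{t-1}}\tr(G_T)$. Since $A_0=0$ and $A_T\succeq0$,
\[
\sum_t\bigl(\|x_t\|_{A_t}^2-\|x_{t+1}\|_{A_t}^2\bigr)\le\sum_tx_t^\top(A_t-A_{t-1})x_t\le C^2\tr(G_T)\Bigl(1+2\sum_t\op{D_tP_{t-1}}\Bigr).
\]

\mypar{Second term} Averaging over $b_t$ and using~\eqref{eq:basis} and~\eqref{eq:ada},
\[
\E\sum_t\|g_t\|_{A_t^{-1}}^2=\E\sum_t\Bigl[\|\nabla_t\|_{A_t^{-1}}^2+\sigma_b^2(t)\tr(A_t^{-1})\Bigr]\le\E\Bigl[2\tr(G_T)+4\sum_t\sigma_b^2(t)\tr(G_t^{-1})\Bigr].
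\]

\mypar{Third term} By~\eqref{eq:goe} and $k_t\lambda_t\le\tr(G_t)\le\tr(G_T)$,
\[
\E\sum_t\frac{\op{N_t}^4}{\lambda_t^3}=O\left(\E\sum_t\frac{k_t^2\sigma_B^4(t)}{\lambda_t^3}\right)=O\left(\E\Bigl[\tr(G_T)\sum_t\frac{k_t\sigma_B^4(t)}{\lambda_t^4}\Bigr]\right).
\]

Substituting these three estimates into~\eqref{eq:three}, and the result into~\eqref{eq:linear}, proves Theorem~\ref{thm:main}.\qed

\section{Proofs of the remaining statements}

Nothing in this appendix is used in the proof of Theorem~\ref{thm:main}.

\subsection{Corollary~\ref{cor:main}}\label{app:cor}

The first sum in $\kappa$ is at most $16$. Since $P_tP_{t-1}=P_{t-1}$,
\[
(\Pi_t-\Pi_{t-1})P_{t-1}=(\Pi_t-P_t)P_{t-1}-(\Pi_{t-1}-P_{t-1})P_{t-1},
\]
so the second sum is at most $2\gamma m$. For the last claim, $\gamma<1$ forces $\Pi_t$ to have rank $k_t$. The projector $P_t$ changes only when $k_t$ increases, so an old answer remains valid until then.\qed

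\subsection{Proposition~\ref{prop:noise}}\label{app:noise}

In this example the iterates bounce on an edge of $\calC$. The slope of $f$ along that edge is chosen so that the bias caused by the noise cancels the descent. Implied constants may depend on $K$.

\mypar{The instance} Let $w=(1,1)$ and $z=(1,-1)$. Let $\calC$ be the triangle with vertices $w,z,-z$, and start at $\theta_1=w$. Put
\[
s=T^{-1/4}\log T,\qquad a=\frac KT,\qquad h=\frac{24a}{5s^2},
\]
so that $a=o(h)$ and $Th^2=O(\log^{-4}T)$. For $\theta=(u,v)$ define
\[
f(\theta)=\max\bigl\{2v-1,\ \ u-\tfrac12,\ \ \ip{az-hw}\theta,\ \ \ip{az+2hw}\theta-h^2\bigr\}.
\]
Take $\sigma_B(1)=\sigma_B(2)=0$ and $\sigma_B(t)=s$ afterwards.

The first gradient is $(0,2)$, so $y_2=(1,0)\in\calC$, and we take $\theta_2=y_2$. The second gradient is $(1,0)$, so $\theta_3=0$ and $G_2=G:=\diag(1,2)$. From then on $\Pi_t=I$ and $\lambda_t\ge1$, so $\sigma_B(t)\le s\lambda_t$ as required.

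In the disc $\|\theta\|\le1/4$, the set $\calC$ coincides with the half-plane $\ip w\theta\ge0$. There the third piece of $f$ is active when $\ip w\theta<h/3$, and the fourth when $\ip w\theta>h/3$.

\mypar{One bounce} Let $\hat G_t$ be the deterministic value of $G_t$ when the gradients from round $3$ on alternate between $az-hw$ and $az+2hw$. Uniformly in $3\le t\le T+1$, we have $\hat G_t=G+o(1)$ and $\hat G_t-\hat G_{t-1}=O(h^2)$.

Condition on $\op{M_t}\le\log T$ for all these $t$, an event of probability $1-e^{-\Omega(\log^2T)}$. The $M_t$ remain independent and centered, and their second moments change by $o(1)$. Put $X_t=\hat G_t+sM_t=G+o(1)$.

Suppose $t\ge3$ is odd, the gradients have alternated so far, and $\theta_t=\xi z$ with $|\xi|\le1/8$. The step is $d=X_t^{-1}(hw-az)$, which is feasible because $\ip wd=(\frac32+o(1))h$. The next gradient is therefore $az+2hw$, and $\ip w{y_{t+2}}=(-\frac32+o(1))h<0$. The projection returns to the edge, at a point $\theta_{t+2}=(\xi+\Delta_t)z$ determined by $z^\top X_{t+1}(\theta_{t+2}-y_{t+2})=0$. Solving,
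\begin{equation}\label{eq:bounce}
\Delta_t=\frac{z^\top X_{t+1}X_t^{-1}(hw-az)-2a}{z^\top X_{t+1}z}=h\,\phi(X_t,X_{t+1})-\bigl(\tfrac43+o(1)\bigr)a,
\end{equation}
where $\phi(X,Y)=\ip{X^{-1}w}{Yz}/(z^\top Yz)$. Use this formula to define $\Delta_t$ for all odd $3\le t\le T$, whatever the run does. These variables are independent and are $O(h)$.

\mypar{The bias} Expand $\phi$ to second order about $(\hat G_t,\hat G_{t+1})$. The constant term is $O(h^2)=o(s^2)$, because $\phi(X,X)=0$. The linear term has mean zero, and the remainder is $O(s^3\log^3T)=o(s^2)$. Up to $o(s^2)$, the mean of the quadratic term can be computed at $(G,G)$ with unconditioned second moments.

So let $X=G+sM$ and $Y=G+sM'$ with independent GOE matrices, and let $\E_2$ denote the mean of the second-order Taylor polynomial in $s$. From $\E[MG^{-1}M]=G^{-1}+\tr(G^{-1})I$ we get
\[
\E_2[X^{-1}w]=\bigl(1,\tfrac12\bigr)+s^2\bigl(\tfrac52,\tfrac12\bigr).
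\]
The variables $w^\top M'z=M'_{11}-M'_{22}$ and $z^\top M'z=M'_{11}+M'_{22}-2M'_{12}$ are independent, and the latter has variance $8$. Since $w^\top Gz=-1$ and $z^\top Gz=3$,
\[
\E_2\left[\frac{Yz}{z^\top Yz}\right]=\frac z2+\frac w2\,\E_2\left[\frac{w^\top Yz}{z^\top Yz}\right]=\frac z2-\frac w6\Bigl(1+\frac89s^2\Bigr)=\bigl(\tfrac13,-\tfrac23\bigr)-\tfrac4{27}s^2w .
\]
In the inner product of these two vectors, the coefficient of $s^2$ is $\frac12-\frac29=\frac5{18}$. By~\eqref{eq:bounce} and the choice of $h$,
\[
\E\Delta_t=\tfrac5{18}hs^2-\tfrac43a+o(1/T)=o(1/T).
\]

\mypar{The regret} By Hoeffding's inequality and a union bound, all partial sums of the $\Delta_t$ lie in $[-\frac18,\frac18]$, except with probability $Te^{-\Omega(1/(Th^2))}=e^{-\Omega(\log^4T)}$. When they do, induction shows that the run bounces as described up to time $T$. Averaging the last two pieces of $f$ with weights $\frac23$ and $\frac13$ then gives, for $t\ge3$,
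\[
f(\theta_t)\ge a\ip z{\theta_t}-h^2/3\ge-a/4-o(1/T).
\]
On the other hand, $f(\theta^*)\le f(-z/4)=-a/2$. So with probability $1-e^{-\Omega(\log^2T)}$ we have $T\,\regret\ge K/4-o(1)$ and $\tr(G_T)=3+o(1)$.

On the remaining event, $\regret\ge0$ and $\tr(G_T)=O(\sqrt T)$, however the iterates are chosen in $\calC$. Since $T\calB=9\,\E\tr(G_T)$, both claims follow.\qed

\subsection{Proposition~\ref{prop:oracle}}\label{app:oracle}

Let $\calC=[-1,1]^2$ and $f(u,v)=u$, so that $G_t=\diag(\sqrt t,0)$ and $\calB\to2\sqrt2\,\gamma$. At $\theta_t=(u_t,v_t)$, let $\tau=1$ if $v_t\ge0$ and $\tau=-1$ otherwise. The oracle returns the line spanned by $q=(1,\tau\gamma)$, whose error is $\gamma/\sqrt{1+\gamma^2}\le\gamma$. Then $y_{t+1}=\theta_t-q/\sqrt t$, and every $\theta\in\calC$ with $\ip q{\theta-y_{t+1}}=0$ is a minimizer in step~3.

For $t\ge16/\gamma^2$, one such point is
\[
\theta_{t+1}=(u_t+r,\ v_t-\tau\beta),\qquad r=\min\{\gamma/2,\,1-u_t\},\qquad\beta=\frac1\gamma\Bigl(r+\frac{1+\gamma^2}{\sqrt t}\Bigr)\in[0,1].
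\]
With this choice $u_t=1$ for all large $t$, whereas $f(\theta^*)=-1$.\qed

\subsection{Theorem~\ref{thm:scalar} and Corollary~\ref{cor:private}}\label{app:scalar}

As before we may assume $\gamma\le1/2$, and~\eqref{eq:linear} holds. Euclidean projection is nonexpansive, so
\[
\ip{g_t}{x_t}\le\frac{r_t}{2C}\bigl(\|x_t\|^2-\|x_{t+1}\|^2\bigr)+\frac{C\|g_t\|^2}{2r_t}.
\]
Since $r_t$ is nondecreasing and $\|g_t\|^2/r_t\le2(r_t-r_{t-1})$, summing gives
\begin{equation}\label{eq:ogd}
\E[\regret]\le\frac{3C}{2T}\,\E[r_T]+LC\gamma,\qquad r_T\le\Bigl(\sum_t\|\nabla_t\|^2\Bigr)^{1/2}+\Bigl(\sum_t\|\Pi_tb_t\|^2\Bigr)^{1/2}.
\end{equation}
Let $Q=\sum_t\|\Pi_tb_t\|^2/\tr(G_t)$. The two square roots are at most $\tr(G_T)$ and $\sqrt{Q\tr(G_T)}$ respectively. By the AM--GM inequality, for every $\eta>0$,
\[
Cr_T\le\Bigl(\frac{C^2}\eta+\frac\eta2\Bigr)\tr(G_T)+\frac\eta2Q .
\]
The $t$-th term of $Q$ has conditional mean $k_t\sigma_b^2(t)/\tr(G_t)\le\sigma_b^2(t)/\lambda_t\le\sigma_b^2(t)\tr(G_t^{-1})$. This proves the theorem.

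For the corollary, the private data enter only through the vectors $\nabla_t+b_t$, and $\nabla_t$ has sensitivity at most $2L/n$. Thus $\rho\le\epsilon^2/(18\log(1/\delta))$, which gives $(\epsilon,\delta)$-privacy. Finally, $\E[r_T]\le O(T^{1/2-\alpha})+\sigma_b\sqrt{kT}$, and substituting this into~\eqref{eq:ogd} gives the risk bound.\qed

\end{document}
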